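# Window Spectra of Graphs and Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A window-stability objective requires the average reward in windows of $W$ steps to lie between two bounds $\mu$ and $\nu$. We ask which lengths $W$ are achievable in a given finite two-player game, and whether there is any. For sliding windows, the sets of achievable lengths are exactly the sets that are closed under multiples and decidable in time $2^{O(W)}$. Consequently, the existence of an achievable length is undecidable, even for one-dimensional rewards in $\{0,1\}$ with $\mu=1/2$ and $\nu=1$. The same problem is decidable when $\mu=\nu$, and it is EXPSPACE-complete for graphs. For non-overlapping windows and one-dimensional rewards, the two cases for games are exchanged: the problem is decidable when $\mu<\nu$ and undecidable when $\mu=\nu$.

## 1 Introduction

The mean payoff of a run describes the performance of a system in the limit, and promises nothing about any bounded period. To obtain such promises, Brázdil, Forejt, Kučera and Novotný [2] introduced *window-stability objectives*. Such an objective fixes a window length $W$ and a checkpoint distance $D$. It requires the average reward over the $W$ steps starting at each checkpoint to lie in an interval $[\mu,\nu]$. The windows slide when $D=1$, and they are disjoint when $D=W$.

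In [2], the length $W$ is part of the input. However, the bounds and the length often have different origins. The bitrate of a video stream is dictated by the video, whereas the period over which it is averaged is chosen by the designer. This leads to the following question.

> Given a system and the bounds $\mu,\nu$, which window lengths are achievable? Is there at least one?

We call the set of achievable lengths the *spectrum*. Longer windows are not always easier. On a cycle with rewards $2,0$ and with $\mu=1$, precisely the even lengths work. One might expect such periodic effects to be the only complication, at least for a single reward and a single lower bound, where mean-payoff games have memoryless optimal strategies. We show that sliding spectra are in fact as complicated as two obvious necessary conditions allow.

**Our contribution.**

(A) We characterize the sliding spectra of games. They are the sets of positive integers that are closed under multiples and decidable in time $2^{O(W)}$ (Theorem 5). A one-dimensional reward and a lower bound suffice to realize each of them. For example, there is a game in which exactly the composite lengths are achievable.

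(B) It is undecidable whether a game has a nonempty sliding spectrum (Corollary 8). This holds already for the following question: given a set of good states, is there a $W$ such that the controller can ensure that at least half of any $W$ consecutive states are good?

(C) For sliding windows and rewards of arbitrary dimension, nonemptiness is EXPSPACE-complete for graphs (Theorem 3), and decidable for games with $\mu=\nu$ (Theorem 4). For graphs with one-dimensional rewards it is in P.

(D) We also settle decidability for disjoint windows and one-dimensional rewards (Theorem 9). For games with one-dimensional rewards, nonemptiness of the spectrum is thus classified as follows.

| | $\mu<\nu$ | $\mu=\nu$ |
|---|---|---|
| sliding windows ($D=1$) | undecidable | decidable |
| disjoint windows ($D=W$) | decidable | undecidable |

We do not determine the exact complexity of the two decidable entries.

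**Related work.** Algorithms and lower bounds for a given $W$ appear in [2]. Its main hardness proof uses overlapping windows to make a player repeat an earlier choice, and this is our starting point. There the game is built for one particular $W$, whereas we need a single game that behaves correctly for all $W$. Windows of given lengths are also studied in [6] for games with counting constraints, and in [12] for Markov decision processes.

The closest existence question is the *bounded window problem* of Chatterjee, Doyen, Randour and Raskin [4]. Their windows may close early, so their objective is monotone in the length. In dimension one, their problem is in $\mathrm{NP}\cap\mathrm{coNP}$ and a pseudo-polynomial length suffices. In arbitrary dimension they prove a non-primitive-recursive lower bound. Related undecidability results use partial observation [8] or several reward dimensions [4, 17]. Ours use neither.

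The proof of (A) runs a computation on a cylinder of unknown circumference, as in the periodic domino problem [7]. Its statement is in the spirit of the characterizations, by complexity classes, of first-order spectra [11] and of periods of tilings [10]. The undecidability part of (D) adapts the backward verification of a computation table [3], used for existential countdown games in [9].

## 2 Preliminaries

We write $\mathbb N$ for the positive integers and $\mathbb N_0$ for $\mathbb N\cup\{0\}$. Vectors are compared componentwise, and input numbers are written in binary.

A *game* $G=(S,(S_\Box,S_\Diamond),E)$ is a finite directed graph in which every state has a successor. The states are divided between Player $\Box$ (she) and Player $\Diamond$ (he), and the owner of the current state chooses the next one. Strategies are deterministic and may depend on the whole history. A *graph* is a game with $S_\Diamond=\emptyset$. For $T\subseteq S$, let $\mathit{pre}(T)$ be the set of states from which $\Box$ can force the next state to be in $T$.

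An *instance* is a tuple $I=(G,s,\varrho,\mu,\nu)$, where $s\in S$, $\varrho:S\to\mathbb N_0^k$, and $\mu\le\nu$ belong to $\mathbb Q^k$. It is *exact* if $\mu=\nu$, and *one-sided* if $\varrho(q)\le\nu$ for all $q$. For $W\in\mathbb N$ and a divisor $D$ of $W$, a run $s_0,s_1,\dots$ satisfies the *window-stability objective* $(W,D,\varrho,\mu,\nu)$ if
$$\mu\le\frac1W\sum_{i=0}^{W-1}\varrho(s_{\ell D+i})\le\nu\qquad\text{for all }\ell\in\mathbb N_0 .$$
As in the algorithm of [2], the initial state is a checkpoint. The *sliding spectrum* $\mathit{Slide}(I)$ is the set of all $W$ for which $\Box$ can achieve this objective from $s$ with $D=1$. The *disjoint spectrum* $\mathit{Disj}(I)$ is defined in the same way with $D=W$.

Let $N$ be a common denominator of the entries of $\mu$ and $\nu$. The *weight* of a state $q$, and of every edge leaving $q$, is
$$w(q)=N\cdot(\varrho(q)-\mu,\ \nu-\varrho(q))\in\mathbb Z^{2k}.$$
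The weight of a walk is the sum of the weights of its edges. A window is then a walk with $W$ edges, and it respects the bounds iff its weight is nonnegative.

**Proposition 1.** *For every instance $I$, both spectra are closed under multiples. For fixed $I$, membership of $W$ in either is decidable in time $2^{O(W)}$.*

*Proof.* A window checked for the length $jW$ is a concatenation of $j$ windows checked for the length $W$. To decide membership, solve the safety game that records the last $W$ states and the time modulo $D$. ∎

## 3 The Sliding Spectrum

Section 3.1 gives two classes of instances for which nonemptiness of $\mathit{Slide}(I)$ is decidable. Section 3.2, which can be read independently, characterizes the sliding spectra and proves undecidability in general.

### 3.1 Solving Graphs and Exact Instances

Both algorithms use the same fact about closed walks. Let $H$ be a finite directed multigraph with edge weights in $\mathbb Z^d$, and let $q$ be a vertex. Consider all closed walks at $q$ of nonnegative weight. Let $H_q$ be the subgraph formed by their edges, and let $J_q$ be the set of coordinates in which all of them have weight zero.

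**Lemma 2.** *$H_q$ and $J_q$ are computable in polynomial time. If $H_q$ has an edge, then every walk $\pi$ in $H_q$ extends to a nonempty closed walk $\pi\pi'$ whose weight is zero on $J_q$ and positive in all other coordinates.*

The proof uses the circulation technique of [14] and is given in Appendix A.

A *vector addition system with states* (VASS) is a finite graph whose edges add integer vectors to counters that must remain nonnegative. Deciding whether a given control state is reachable from a given control state with zero counters is EXPSPACE-complete [15, 16]. With one counter it is in P [1].

**Theorem 3.** *For graphs, deciding whether $\mathit{Slide}(I)\neq\emptyset$ is EXPSPACE-complete. For graphs with one-dimensional rewards it is in P.*

*Proof.* Take $H=G$, and write $u_{[t]}$ for the last $t$ edges of a walk $u$. We claim that $\mathit{Slide}(I)\ne\emptyset$ iff there are a state $q$ such that $H_q$ has an edge, a walk $u$ from $s$ to $q$, and an equally long walk $\pi$ in $H_q$ ending in $q$, with
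$$w(u_{[t]})\ge w(\pi_{[t]})\quad\text{on }J_q,\qquad\text{for all }0\le t\le |u|. \tag{1}$$

Both directions use one identity. Suppose that $v$ is a closed walk at $q$ and that $\pi$ is a suffix of $v^j$. In the run $uv^\omega$, the window of length $j|v|$ that starts $t$ edges before the end of $u$ has weight
$$w(u_{[t]})+j\,w(v)-w(\pi_{[t]}). \tag{2}$$

Let some run satisfy the objective for $W$. The same $W$ edges start at two different positions of this run. Repeating the part between these positions gives a run $uv^\omega$ whose windows all occur in the original run. Let $q$ be the first state of $v$. The walk $v^W$ splits into windows, so $w(v)\ge0$. Thus $v$ lies in $H_q$, and $w(v)$ vanishes on $J_q$. Choose a multiple $j$ of $W$ with $j|v|\ge|u|$, and let $\pi$ be the last $|u|$ edges of $v^j$. Then (2) is nonnegative, which gives (1).

Conversely, assume (1). By Lemma 2, $\pi$ is a suffix of a nonempty closed walk $v=\pi'\pi$ at $q$ whose weight is zero on $J_q$ and positive elsewhere. Consider $uv^\omega$ and $W=j|v|$. Windows starting after $u$ have weight $j\,w(v)\geq 0$. The others have weight (2), which is nonnegative on $J_q$ by (1), and nonnegative elsewhere for large $j$. This proves the claim.

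Now read $u$ and $\pi$ backwards simultaneously, keeping the differences in (1) in counters. This is a VASS of polynomial size whose control states are pairs of states. The question is whether it can get from $(q,q)$ to a pair with first component $s$. Trying all $q$ gives the EXPSPACE bound.

Let $k=1$. If $\mu=\nu$, the two counters are opposite, so only transitions with zero effect can be used and the question is graph reachability. If $\mu<\nu$, the two coordinates of $w$ have a positive sum, so $|J_q|\le1$. Both cases are in P.

For hardness, take a VASS with $d$ counters, initial state $p_0$ and target $p_1$. Our graph consists of its control states, its transitions, and a sink $z$. A transition $\tau$ from $p$ to $p'$ gives the edges $p'\to\tau\to p$. We add $p_0\to z\to z$ and put $s=p_1$. Assign $(x,-1)$ to a transition with effect $x$, assign $(\vec0,-1)$ to each control state, and assign $(\vec0,1)$ to $z$. Let $M$ exceed the absolute values of all these entries. Add $M$ to all entries to obtain $\varrho$, and put $\mu=(M,\dots,M)$ and $\nu=2\mu$.

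Every nonempty closed walk of nonnegative weight stays in $z$, and $J_z$ consists of the first $d$ coordinates. Hence (1) says precisely that $u$, read backwards, describes a VASS run from $p_0$ to $p_1$. ∎

**Theorem 4.** *For games and exact instances of any dimension, it is decidable whether $\mathit{Slide}(I)\ne\emptyset$.*

*Proof.* In an exact instance, a walk has nonnegative weight iff it has weight zero. Regard $A=w(S)$ as an alphabet. Comparing consecutive windows shows that a run satisfies the objective for $W$ iff its word of weights is $x^\omega$ for some $x\in A^W$ with sum zero.

For $c\in A$, define $\theta(c):2^S\to2^S$ by $\theta(c)(T)=\{q\in\mathit{pre}(T)\mid w(q)=c\}$, and put $\theta(c_1\cdots c_n)=\theta(c_1)\circ\dots\circ\theta(c_n)$. For $x\in A^+$,
$$\Box\text{ can force }x^\omega\text{ from }q\iff q\in\theta(x)^n(S)\text{ for all }n. \tag{3}$$
Necessity is clear. For sufficiency, the sets $\theta(x)^n(S)$ decrease to a fixed point of $\theta(x)$, to which $\Box$ can return after each copy of $x$.

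For $e$ in the finite set $M=\theta(A^+)$, let $L_e=\{u\in A^+\mid\theta(u)=e\}$ and
$$K_e=\{u\in L_e\mid uu_1\cdots u_m\text{ has sum zero for some }m\ge0\text{ and }u_1,\dots,u_m\in L_e\}.$$
The language $K_e$ is effectively regular. To see this, take the deterministic automaton that computes $\theta$, with states $M$ and a fresh initial state $\iota$. Use its labels as weights, and add an edge of weight zero from $e$ to $\iota$. In the resulting multigraph $H$, closed walks at $\iota$ correspond to sequences of words from $L_e$. If $u\in K_e$, the walk of $u$ lies in $H_\iota$. Conversely, if $u\in L_e$ and its walk lies in $H_\iota$, then Lemma 2, applied to this walk followed by the added edge, gives $u\in K_e$.

Call a history $s_0,\dots,s_n$ with $n\ge1$ *closable* if the word $u=w(s_0)\cdots w(s_{n-1})$ belongs to $K_{\theta(u)}$ and $\Box$ can force $u^\omega$ from $s_n$. By (3), the closable histories form an effectively regular set. We can therefore decide, by solving a finite reachability game, whether $\Box$ can force a closable history from $s$. We show that she can iff $\mathit{Slide}(I)\neq\emptyset$.

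If a strategy achieves the objective for $W$, then all its histories with $n=W$ are closable, with $m=0$.

Conversely, suppose that she can force a closable history. By König's lemma, only finitely many histories occur as the first closable one under her strategy. For each of them, take $v=u_1\cdots u_m$ as in the definition of $K_{\theta(u)}$. Since $\theta(vu)=\theta(u)^{m+1}$, she can continue by forcing $(vu)^\omega$, by (3). The whole word of weights is then $(uv)^\omega$, and $uv$ has sum zero. Any common multiple of the finitely many lengths $|uv|$ belongs to $\mathit{Slide}(I)$. ∎

### 3.2 Lower Bounds for Sliding Windows

Our main result is a converse to Proposition 1.

**Theorem 5.** *A set $X\subseteq\mathbb N$ is the sliding spectrum of some instance iff it is closed under multiples and $W\in X$ is decidable in time $2^{O(W)}$. The instance can be chosen one-dimensional and one-sided, and can be computed from a machine deciding $X$ together with its time bound.*

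For a one-dimensional one-sided instance, define the *heights* of a run by $h_{t+1}-h_t=\varrho(s_t)-\mu$, with $h_0$ arbitrary. The objective for $W$ becomes
$$h_{t+W}\ge h_t\qquad\text{for all }t\ge0. \tag{4}$$

We want to use the last $W$ heights as a tape, and there are two obstacles. First, (4) only lets heights grow, so rewriting the tape repeatedly needs a supply of height. If $\Box$ could force a steady supply, all large $W$ would be achievable. Second, the supply cannot be scheduled exactly once per window, because a run that is valid for $W$ is also valid for $2W$.

We therefore let $\Diamond$ pay for each step of the computation, whenever he likes. While he does not pay, $\Box$ must repeat the current configuration. One payment lets her write its successor and nothing else. Payments in quick succession only make her task easier.

The computation is described by a *ring automaton*. It consists of:

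- alphabets $\Gamma_\#\subseteq\Gamma_0\subseteq\Gamma=\{1,\dots,g\}$;
- a function $\mathit{len}:\Gamma\to\{6,7\}$;
- partial functions $f_{ab}:\Gamma^3\rightharpoonup\Gamma$ for $a,b\in\{0,1\}$, such that $\mathit{len}(f_{ab}(x,y,z))=\mathit{len}(y)$ whenever the value is defined.

A *ring* is a map $u:\mathbb Z/n\mathbb Z\to\Gamma$ with $n\ge1$, and its *length* is $\sum_i\mathit{len}(u(i))$. It is *initial* if all its letters are in $\Gamma_0$ and $u(0)\in\Gamma_\#$. In one *round*, $\Diamond$ picks $a$, then $\Box$ picks $b$, and $u$ is replaced by the ring
$$i\mapsto f_{ab}(u(i-1),u(i),u(i+1)).$$
Player $\Box$ loses if one of these values is undefined. A ring is *safe* if she can avoid losing forever.

**Lemma 6.** *Let $X$ be closed under multiples and decidable in time $2^{O(W)}$. One can construct a ring automaton such that the length of every safe initial ring is in $X$, and every $W\in X$ with $W\ge72$ is the length of a safe initial ring.*

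This is a simulation of alternating linear space, given in Appendix B. The next lemma is the core of the proof.

**Lemma 7.** *Given a ring automaton and a finite set $Q\subseteq\mathbb N\setminus\{1\}$, one can construct a one-dimensional one-sided instance whose sliding spectrum consists exactly of the lengths of safe initial rings and the multiples of elements of $Q$.*

*Proof.* **Blocks.** Put $B=g+1$. For $i\in\mathbb Z$ and $x\in\Gamma$, let $\langle i,x\rangle$ be the two-term sequence $iB+x,\ iB-x$. We call $i$ its *index*. Let $y,y'$ be letters with $\mathit{len}(y)=\mathit{len}(y')$. The *block* of *level* $j\ge0$ with *old letter* $y$ and *new letter* $y'$ is
$$\beta(j,y,y')=\begin{cases}(j+1)B,\ \ jB,\ \ \langle j,y'\rangle,\ \ \langle j-1,y\rangle& \text{if $j$ is even},\\ (j+1)B,\ \ jB,\ \ \langle j-1,y\rangle,\ \ \langle j,y'\rangle& \text{if $j$ is odd},\end{cases}$$
followed by a seventh entry $jB$ if $\mathit{len}(y)=7$. Thus the pair with even index always precedes the pair with odd index.

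For $j'\ge j$, the first six entries of $\beta(j',z,z')$ are at least the corresponding entries of $\beta(j,y,y')$ iff
$$\big(j'=j\text{ and }(z,z')=(y,y')\big)\quad\text{or}\quad\big(j'=j+1\text{ and }z=y'\big)\quad\text{or}\quad j'\ge j+2. \tag{5}$$
Indeed, the first two entries are monotone in the level. Corresponding pairs either have the same index, in which case the two inequalities force equal letters, or the index grows by at least two, in which case both inequalities hold.

**The game.** We describe the game by the heights $h_0,h_1,\dots$ that it produces. They form a sequence of blocks, numbered from $0$, and block $0$ has level $0$.

- After each block, $\Diamond$ either keeps the level, or raises it by one and announces a bit $a$. After a raise, $\Box$ answers with a bit $b$. These bits remain in force until the next raise.
- For a block of level $0$, Player $\Box$ chooses $y\in\Gamma_0$, with $y\in\Gamma_\#$ in block $0$. The block is $\beta(0,y,y)$.
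- For a block of level $j\ge1$, she chooses a triple $(x,y,z)$ in the domain of $f_{ab}$. The block is $\beta(j,y,f_{ab}(x,y,z))$. If the preceding block has the same level, its triple must end with $x,y$. We call this the *overlap rule*.

The first two entries of a block depend only on its level, and $\Box$ makes her choices just after they are produced. At that point she may instead *resign*, after which the height falls by one forever. In block $0$ she may also *exit* with some $q\in Q$, in which case the whole height sequence is $(B,0,\dots,0)^\omega$ with period $q$.

This describes a finite game, in which the state $s_t$ produces $h_{t+1}$. A state records the parity of the level, whether the level is zero, the bits, the latest letter or triple, the position in the block, and the difference $h_{t+1}-h_t$. The initial state, the resignation loop and the exit cycles are separate states. The state producing the last entry of a block belongs to $\Diamond$, and all others belong to $\Box$.

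The entries of a block of level $j$ lie between $(j-2)B$ and $(j+1)B$, so all differences lie in $[-4B,4B]$. Let the reward of a state be $4B$ plus its difference, and put $\mu=4B$ and $\nu=8B$. The objective for $W$ is now (4). Resigning violates it, and exiting with $q$ satisfies it iff $q$ divides $W$.

**From a ring to a strategy.** Let $u_0$ be a safe initial ring with $n$ letters and length $W$. Player $\Box$ treats each raise as a round and answers with her safe strategy. This determines rings $u_1,u_2,\dots$, and we put $u_{-1}=u_0$. For block $i$ she chooses the letter $u_0(i)$ at level $0$, and the triple $(u_{j-1}(i-1),u_{j-1}(i),u_{j-1}(i+1))$ at level $j\ge1$. These choices are legal, and block $i$ equals $\beta(j,u_{j-1}(i),u_j(i))$, where $j$ is its level.

Rounds preserve $\mathit{len}$ at each position. Hence blocks $i$ and $i+n$ are equally long and start exactly $W$ positions apart. They satisfy (5), and their seventh entries, if present, are monotone in the level. Thus (4) holds.

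**From a strategy to a ring.** Let $\sigma$ achieve (4) without exiting. The decision to exit precedes all choices of $\Diamond$, and $\sigma$ never resigns. Let $\Diamond$ keep level $0$ until $h_W$ has been produced. We have $h_W\ge h_0=B$, and only the first entry of a block of level $0$ is at least $B$. So position $W$ starts some block $n\ge1$. The letters of blocks $0,\dots,n-1$ form an initial ring $u_0$ of length $W$. We prove that $u_0$ is safe.

Let $\Diamond$ keep each level, including level $0$, for exactly $n+2$ blocks, and let him announce arbitrary bits. By induction on $i$, block $i+n$ starts exactly $W$ positions after block $i$. Indeed, if this holds for $i$, then the two blocks satisfy (5). Their levels differ by at most one, so they share a letter and are equally long. This gives the statement for $i+1$. Consequently, (5) applies to every pair of blocks $i$ and $i+n$.

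We now show by induction on $j$ that $\Box$ survives the first $j$ rounds from $u_0$ with the announced bits, and that every block $i$ of level $j$ has new letter $u_j(i)$, where $u_j$ is the resulting ring. For $j=0$, this holds because blocks $n$ and $n+1$ copy blocks $0$ and $1$, by (5).

Let level $j\ge1$ consist of the blocks $p,\dots,p+n+1$. For $p\le i<p+n$, block $i-n$ has level $j-1$, so block $i$ has old letter $u_{j-1}(i)$ by (5). Also by (5), blocks $p+n$ and $p+n+1$ are copies of blocks $p$ and $p+1$. Hence every block $i$ of this level has old letter $u_{j-1}(i)$.

By the overlap rule, the triple of block $i$ is $(u_{j-1}(i-1),u_{j-1}(i),u_{j-1}(i+1))$ for $p+1\le i\le p+n$. These indices cover all residues modulo $n$. So $u_j$ is defined, and these blocks have new letter $u_j(i)$. The same holds for blocks $p$ and $p+n+1$, which equal blocks $p+n$ and $p+1$. This completes the induction. The answers of $\sigma$ to the bits of $\Diamond$ therefore form a safe strategy from $u_0$. ∎

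*Proof of Theorem 5.* Necessity is Proposition 1. For sufficiency, if $1\in X$ then $X=\mathbb N$, and a single loop will do. Otherwise, apply Lemma 7 to the automaton of Lemma 6 and $Q=X\cap\{2,\dots,71\}$. ∎

**Corollary 8.** *Nonemptiness of $\mathit{Slide}(I)$ is $\Sigma^0_1$-complete, even for one-dimensional rewards in $\{0,1\}$ with $\mu=1/2$ and $\nu=1$. In particular, the least achievable length has no computable bound in the size of the game.*

*Proof.* Membership in $\Sigma_1^0$ follows by trying all $W$. For a Turing machine, the set of $W\ge2$ such that it halts on the empty input within $W$ steps satisfies the conditions of Theorem 5. So the halting problem reduces to nonemptiness for the instances $I$ of Lemma 7.

Put $L=8B$. Replace each state of reward $r$ by a chain of $r$ states of reward $1$ followed by $L-r$ states of reward $0$. The last state of the chain takes over the owner and the outgoing edges. With $\mu=1/2$ and $\nu=1$, this gives an instance $I'$ with heights
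$$h'_{Lt+i}=\min\{h_t+i/2,\ h_{t+1}+(L-i)/2\}\qquad(0\le i\le L).$$
This expression is monotone in $h_t$ and $h_{t+1}$, and $h'_{Lt}=h_t$. Hence $W\in\mathit{Slide}(I)$ iff $LW\in\mathit{Slide}(I')$. By Proposition 1, $\mathit{Slide}(I')$ is nonempty iff it contains a multiple of $L$. ∎

For one-dimensional one-sided instances, the difficulty arises at a single threshold. Let $v$ be the mean-payoff value at $s$, which is computable. If $\mu>v$, the spectrum is empty. If $\mu<v$, it contains all large $W$, because a memoryless optimal strategy [5] collects at least $vW-O(1)$ in every window. So it is undecidable whether the *optimal* mean payoff can be guaranteed in a sliding window of some length.

## 4 The Disjoint Spectrum

For $U\subseteq S$, call $W$ *$U$-good* if from every state of $U$ Player $\Box$ can force a walk of $W$ edges that has nonnegative weight and ends in $U$. Then $W\in\mathit{Disj}(I)$ iff $W$ is $U$-good for some $U\ni s$. In one direction she repeats these strategies. In the other, $U$ is the set of states that occur at checkpoints under a winning strategy.

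**Theorem 9.** *For games with one-dimensional rewards, nonemptiness of $\mathit{Disj}(I)$ is decidable if $\mu<\nu$. It is undecidable if $\mu=\nu$, even for rewards in $\{0,\dots,4\}$ and $\mu=\nu=2$.*

When $\mu<\nu$, the room between the two bounds grows as the window proceeds. After a bounded number of steps the bounds can be treated separately, and each leads to an ultimately periodic condition on $W$. When $\mu=\nu$, the accumulated reward can serve as an exact position on a tape, and a window can verify a computation backwards. Both proofs are in Appendix C.

## References

1. S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi, J. Worrell. Coverability in 1-VASS with disequality tests. CONCUR 2020.
2. T. Brázdil, V. Forejt, A. Kučera, P. Novotný. Stability in graphs and games. arXiv:1604.06386, 2016.
3. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
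4. K. Chatterjee, L. Doyen, M. Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Inf. Comput.* 242, 2015.
5. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.
6. L. Feeken, M. Fränzle. Towards the usage of window counting constraints in the synthesis of reactive systems to reduce state space explosion. arXiv:2411.00048, 2024.
7. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
8. P. Hunter, G. A. Pérez, J.-F. Raskin. Looking at mean-payoff through foggy windows. arXiv:1504.02947, 2015.
9. P. Jančar, P. Osička, Z. Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.
10. E. Jeandel, P. Vanier. Characterizations of periods of multi-dimensional shifts. *Ergodic Theory Dynam. Systems* 35, 2015.
11. N. D. Jones, A. L. Selman. Turing machines and the spectra of first-order formulas. *J. Symbolic Logic* 39, 1974.
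12. D. Klaška, A. Kučera, V. Kůr, V. Musil, V. Řehák. Multiple mean-payoff optimization under local stability constraints. arXiv:2412.13369, 2024.
13. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
14. S. R. Kosaraju, G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time. STOC 1988.
15. R. J. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
16. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.
17. Y. Velner. Robust multidimensional mean-payoff games are undecidable. arXiv:1410.5703, 2014.

# Technical Appendix

## A Proofs for Section 3.1

*Proof of Lemma 2.* Starting with $H$, repeatedly delete two kinds of edges: those outside the strongly connected component of $q$, and those that carry no flow in any nonnegative circulation of nonnegative total weight. The latter are found by linear programming. No edge of $H_q$ is ever deleted.

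If edges remain at the end, they form a strongly connected graph containing $q$. This graph carries a circulation of nonnegative weight that is positive on all edges, and we may take it to be integral. By Euler's theorem it comes from a closed walk at $q$, so the remaining graph is $H_q$. A coordinate lies outside $J_q$ iff some nonnegative circulation on $H_q$ has nonnegative weight that is positive in this coordinate, since we may add the circulation just found. This is again a linear program.

For the second claim, concatenate finitely many closed walks at $q$ of nonnegative weight to obtain one, $c$, that uses every edge of $H_q$ and is positive outside $J_q$. Take $|\pi|+1$ copies of the multiset of edges of $c$, and remove the edges of $\pi$. Every edge of $H_q$ still occurs, so the remaining multigraph is connected. Its degrees are those of an Euler walk $\pi'$ from the end of $\pi$ to its start. The weight of $\pi\pi'$ is $|\pi|+1$ times that of $c$. ∎

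## B Proofs for Section 3.2

*Proof of Lemma 6.* The language of nonempty words over $\{6,7\}$ whose sum is in $X$ belongs to $\mathrm{DTIME}(2^{O(n)})$. This class equals alternating linear space, by an effective translation [3].

After adding a step counter and compressing the tape, we obtain an alternating machine for this language that always halts and never leaves its input cells. The first and the last cell carry flags. We may assume that in each step the universal player picks a bit $a$, the existential player then picks a bit $b$, and these bits determine the transition. Finally, we let accepting configurations repeat forever. An input is accepted iff the existential player can avoid rejection forever.

A letter of $\Gamma$ consists of:

- a value $\mathit{len}\in\{6,7\}$ and two flags, *first* and *last*;
- a tape symbol and, optionally, a state of the machine;
- a *right signal* and a *left signal*, both in $\{6,7\}\times\{0,1\}$.

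A letter is in $\Gamma_0$ if its tape symbol is $\mathit{len}$, its right signal is $(\mathit{len},\mathit{first})$, its left signal is $(\mathit{len},\mathit{last})$, and it holds the initial state if *first* is set and no state otherwise. The set $\Gamma_\#$ consists of the letters of $\Gamma_0$ with *first* set.

The letter $f_{ab}(x,y,z)$ keeps the value $\mathit{len}$ and the flags of $y$. It takes the right signal of $x$ and the left signal of $z$. Its tape symbol and state are given by the usual local simulation of one step with bits $a,b$. The value is undefined in three cases:

1. the flag *last* of $y$ differs from the flag *first* of $z$;
2. $y$ has *last* set, and the right signal of $y$ differs from the left signal of $z$;
3. $y$ holds a rejecting state.

Consider a safe initial ring. Since case 1 does not occur, the flags divide it into one or more segments, and each segment runs its own copy of the machine. Since $\Box$ can avoid case 3, the input of each segment is accepted, so its sum is in $X$.

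Let a segment start at position $i$. After $j$ rounds, the right signal at $i-1$ is the pair $(\mathit{len},\mathit{first})$ of position $i-1-j$. The left signal at $i$ is the pair $(\mathit{len},\mathit{last})$ of position $i+j$. Since case 2 never occurs, these pairs agree for all $j\ge0$. Hence the inputs of adjacent segments are mirror images, and all segments have the same sum. The length of the ring is a multiple of this sum, so it is in $X$.

Conversely, let $W\in X$ and $W\ge72$. Every integer from $30$ on is a sum of sixes and sevens, so $W-42=6\alpha+7\beta$ with $\alpha,\beta\in\mathbb N_0$. Then
$$W=6(\alpha+7)+7\beta=6\alpha+7(\beta+6).$$
One of these representations has an even number of sixes, so $W$ is the sum of a palindrome over $\{6,7\}$. Take the initial ring whose only segment has this palindrome as input. Cases 1 and 2 never occur, and $\Box$ can avoid case 3 because the input is accepted. ∎

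## C Proofs for Section 4

We need an effective form of the familiar periodicity of value iteration. Consider a game with integer weights and sets of states $Z\subseteq R$. Let $V_n(q)\in\mathbb Z\cup\{-\infty\}$ be the largest weight of a walk with $n$ edges that $\Box$ can guarantee from $q$. Here a walk counts as $-\infty$ if it visits a state outside $R$ or ends outside $Z$.

**Lemma 10.** *For every state $q$ and integer $c$, the set $\{n\mid V_n(q)\ge c\}$ is ultimately periodic, with computable threshold and period.*

*Proof.* We have $V_{n+1}=F(V_n)$. For $q\in R$, the value $F(x)(q)$ is the weight of $q$ plus the maximum or minimum of $x$ over its successors, according to the owner. Outside $R$ it is $-\infty$. The set of finite coordinates of $F(x)$ depends only on that of $x$. So we can compute $n_0$ and $p\geq1$ such that $V_n$ and $V_{n+p}$ have the same finite coordinates for all $n\ge n_0$.

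Fix $n$ with $n_0\le n<n_0+p$, and restrict all vectors to the set $T$ of finite coordinates of $V_n$. Then $F^p$ induces a piecewise linear map $P:\mathbb R^T\to\mathbb R^T$ that is nonexpansive in the maximum norm. Kohlberg's theorem [13] says that every such map has vectors $z,\chi$ with
$$P(z+t\chi)=z+(t+1)\chi\qquad\text{for all }t\ge0 .$$
This condition is expressible in linear real arithmetic with rational coefficients, so rational $z$ and $\chi$ can be computed.

Put $e_j=V_{n+jp}-j\chi$. Nonexpansiveness gives $\|e_j-z\|\le\|V_n-z\|$, and a common denominator of $\chi$ is also one for all $e_j$. Hence the $e_j$ lie in a computable finite set. For each $e$ in this set, the map $t\mapsto P(e+t\chi)-(t+1)\chi$ is piecewise linear and bounded for $t\geq0$, so it is constant from a computable point on. From a computable index on, $e_{j+1}$ is therefore a function of $e_j$, and $(e_j)$ is effectively ultimately periodic. The claim follows from $V_{n+jp}=e_j+j\chi$. ∎

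*Proof of Theorem 9, decidability.* Write $w=(w_1,w_2)$. The sum $w_1+w_2$ is a constant $\delta>0$. Let $m$ bound the absolute values of $w_1$ and $w_2$. It suffices to decide, for each $U\ni s$, whether a $U$-good length exists.

Compute $p\ge1$ with $\mathit{pre}^p(U)=\mathit{pre}^{2p}(U)$. Since $U$-good lengths are closed under multiples, we need only consider large multiples of $p$. Pass to the game on $S\times\mathbb Z/p\mathbb Z$ whose second component counts steps. Let $R$ be the largest set of its states with these two properties:

1. If $(q,0)\in R$, then $q\in\mathit{pre}^p(U)$.
2. For each $i\in\{1,2\}$ separately, from every state of $R$, Player $\Box$ can stay in $R$ and achieve a nonnegative mean payoff for $w_i$.

Both properties are decidable and preserved by unions, so $R$ exists and is computable. By memoryless determinacy of mean-payoff games [5], there are memoryless strategies $\sigma_1,\sigma_2$ on $R$ such that $\sigma_i$ stays in $R$ and permits no cycle of negative $w_i$-weight. Every walk in $R$ consistent with $\sigma_i$ then has $w_i$-weight at least $-C$, where $C=mp|S|$.

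Put $K=C+(p+1)m$, and fix an integer $t_0$ with $\delta t_0\ge2K$. Let $V^i_n$ be the values of Lemma 10 for the weight $w_i$, the set $R$, and $Z=R\cap(U\times\{0\})$. Write $\alpha_i$ for the $w_i$-weight accumulated since the start of the window.

**Claim.** *A multiple $W\ge t_0+p$ of $p$ is $U$-good iff, from every state of $U\times\{0\}$, Player $\Box$ can force that after $t_0$ steps the current state $z$ satisfies*
$$\alpha_1+V^1_{W-t_0}(z)\ge0\quad\text{and}\quad\alpha_2+V^2_{W-t_0}(z)\ge0. \tag{6}$$

Suppose that $W$ is $U$-good. Repeat the witnessing strategies forever from the states of $U\times\{0\}$, and let $R'$ be the set of states that can be visited. It has property 2. It also has property 1, because from a visited state $(q,0)$ she can force $U$ in exactly $jp$ steps for some $j\ge1$, and $\mathit{pre}^{jp}(U)=\mathit{pre}^p(U)$. So $R'\subseteq R$, and the last $W-t_0$ steps of the first window witness (6).

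Conversely, suppose that (6) holds at time $t_0$. From then on, $\alpha_1+\alpha_2\ge2K$. By symmetry, assume $\alpha_2\ge K$ at time $t_0$. Player $\Box$ follows an optimal strategy for $V^1_{W-t_0}$. This strategy stays in $R$ and ends in $Z$ with $\alpha_1\ge0$. If $\alpha_2\ge K$ holds through time $W-p$, she follows it to the end, where $\alpha_2\ge K-pm\ge0$.

Otherwise, she abandons it at the first moment when $\alpha_2<K$. From that moment until time $W-p$ she uses $\sigma_1$ and $\sigma_2$, switching to $\sigma_i$ whenever $\alpha_i<K$. The two switching conditions never hold together. At a switch to $\sigma_i$ we have $\alpha_i\ge K-m$. So the play stays in $R$, and both sums stay at least $K-m-C=pm$. At time $W-p$, property 1 lets her force $U$ in the remaining $p$ steps, losing at most $pm$ in each sum. This proves the claim.

At time $t_0$ we have $|\alpha_i|\le mt_0$. The condition of the claim is therefore a computable Boolean combination of finitely many conditions $V^i_{W-t_0}(z)\ge c$. By Lemma 10, we can decide whether some multiple $W\ge t_0+p$ of $p$ satisfies it. ∎

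*Proof of Theorem 9, undecidability.* Take a deterministic Turing machine that starts at cell $0$ of a blank two-way tape and can halt only at cell $0$. Let $\Delta$ be the set of cell contents, that is, tape symbols with an optional state. Let $\sqcup$ be the blank, $\gamma_0$ the initial content of cell $0$, and $f:\Delta^3\to\Delta$ the local update function. Add end markers $\triangleright,\triangleleft$, which $f$ treats as blanks, and one more symbol $s$.

A *fact* is a pair $(\gamma,i)$ of a symbol and an integer. A *rule* $\gamma\leftarrow(\gamma_1,d_1),\dots,(\gamma_r,d_r)$ derives $(\gamma,i)$ from the facts $(\gamma_1,i+d_1),\dots,(\gamma_r,i+d_r)$. For $x,y,z\in\Delta\cup\{\triangleright,\triangleleft\}$ we take the following rules.

1. $\triangleright\leftarrow(s,1)$, and $\gamma_0\leftarrow(s,0)$, and $\triangleleft\leftarrow(s,-1)$.
2. $f(x,y,z)\leftarrow(x,-1),(y,0),(z,1)$.
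3. $f(x,\sqcup,\sqcup)\leftarrow(x,-1),(\triangleleft,0)$, and $\triangleleft\leftarrow(x,-2),(\triangleleft,-1)$.
4. $f(\sqcup,\sqcup,x)\leftarrow(\triangleright,0),(x,1)$, and $\triangleright\leftarrow(\triangleright,1),(x,2)$.
5. $s\leftarrow(y,0),(x,1)$, if $y$ contains the halting state.
6. $x\leftarrow(s,0),(s,1)$. These rules only ensure that every symbol has a rule.

Let $\Phi(Y)$ be the set of facts derived from $Y$ in exactly one step. For $n\ge1$, let $C_n$ consist of $(\triangleright,-n)$, $(\triangleleft,n)$, and the facts $(\gamma,i)$ such that $|i|<n$ and cell $i$ has content $\gamma$ after $n-1$ steps. If the machine has not halted after $n-1$ steps, then only rules 2–4 apply to $C_n$, and $\Phi(C_n)=C_{n+1}$. If it has just halted, then $(s,0)\in\Phi(C_n)$.

Let $Y_0$ be the set of all facts at position $0$. Every rule outside item 1 has premises at two different positions, so
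$$\Phi(Y_0)=\Phi(\{(s,0)\})=C_1. \tag{7}$$

The states of the game are the symbols, the rules and the premises, and the initial state is $s$. At a symbol $\gamma$, Player $\Box$ chooses a rule for $\gamma$. At a rule, $\Diamond$ chooses a premise $(\gamma',d)$, whose only successor is $\gamma'$. This premise has reward $2+d$, symbols and rules have reward $2$, and $\mu=\nu=2$.

By induction on $n$, we have $(\gamma,i)\in\Phi^n(Y)$ iff $\Box$ can force from $\gamma$ that after $3n$ steps the current symbol $\gamma'$ and the sum $d$ of the offsets passed satisfy $(\gamma',i+d)\in Y$.

If the machine halts, then $(s,0)\in\Phi^n(\{(s,0)\})$ for some $n\ge1$, so $3n$ is $\{s\}$-good. Conversely, if $\mathit{Disj}(I)$ is nonempty, then it contains some $3n$ by Proposition 1. The first window then shows that $(s,0)\in\Phi^n(Y_0)$. If the machine never halted, (7) would give $\Phi^n(Y_0)=C_n$, which does not contain $(s,0)$. Hence $\mathit{Disj}(I)\neq\emptyset$ iff the machine halts. ∎
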